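# Extension complexity bounds for the hyper-rectangular clustering problem with axis-parallel clusters and outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the size of linear extended formulations of Marenco's polytope for clustering $n$ points in $\mathbb{R}^d$ with $p$ axis-parallel boxes and at most $q$ outliers. For fixed $p$ and fixed $d\ge2$ we give a formulation of size $O(n^{pd+1})$. For a single cluster we construct instances that require size $\Omega(n^{d-3/2}/\log^{2d}n)$, so in this case the exponent is optimal up to an additive constant. For all $p$ and all $d\ge3$, the worst-case exponent is $\Theta(pd)$. On the line, if $p\ge2$, $n\ge8p^2$, and $q\le n/2$, then for every set of $n$ distinct points the minimum size lies between $(3/2)^pp^{-2}n(q+1)$ and $3^pp\,n(q+1)$, up to absolute constants. The lower bounds are unconditional, and they also apply to linear programs that separate exactly over the polytope.

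KEYWORDS: clustering, integer programming, extended formulations, separation

## 1 Introduction

Let $\mathcal X=\{x^1,\dots,x^n\}$ be a set of $n$ distinct points in $\mathbb R^d$, and let $p\ge1$ and $0\le q\le n$ be integers. The *hyper-rectangular clustering problem with axis-parallel clusters and outliers* asks for $p$ axis-parallel boxes that contain all but at most $q$ of the points and whose side lengths have minimum sum.

The polyhedral study of this problem was started by Marenco [10], who introduced the convex hull $\mathcal P(\mathcal X,p,q)$ of a natural mixed integer formulation. The cuts in [10] involve one cluster and one coordinate, and are separated exactly by a linear program with $O(n^2)$ constraints. Their characterization assumes $p\ge2$ or $q=n$, so that the bound on the outliers imposes nothing on the cluster under consideration. The closing section of [10] proposes looking for inequalities on several clusters that can be separated by similar means.

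A branch and price algorithm for the problem is given in [5], and an incremental algorithm for $q=0$ in [6]. Closest to our work, Niu, Dey, Günlük, and Lee [11] study the selections of points for one cluster, together with an upper bound on the sum of its side lengths and with no bound on the outliers. They describe the convex hull of this set for $d=1$, and give an extended formulation of size $O(dn^2)$ in every dimension.

In this work we determine how far such small linear programs can reach. We write $\mathrm{xc}(P)$ for the *extension complexity* of a polytope $P$, namely the least number of inequalities in a linear system that projects onto $P$. We prove the following.

- For fixed $p$ and fixed $d\ge2$, we have $\mathrm{xc}(\mathcal P(\mathcal X,p,q))=O(n^{pd+1})$.
- For $p=1$ and fixed $d\ge2$, some instances require size $\Omega(n^{d-3/2}/\log^{2d}n)$. Thus the single constraint bounding the outliers makes the exponent $d+O(1)$, in contrast with the quadratic bound of [11].
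- For $d\ge3$ the worst-case exponent is $\Theta(pd)$. If $p\ge4$, this holds even without outliers.
- For $d=1$ the exponent does not grow with $p$. If $p\ge2$ is fixed, $n\ge8p^2$, and $q\le n/2$, then every instance has extension complexity $\Theta(n(q+1))$. In the same range, the dependence on $p$ is a singly exponential factor.

We are not aware of earlier superlinear lower bounds for this polytope. Our bounds concern exact descriptions and exact separation. They do not bound the time needed to optimize the particular objective function of the problem.

Several ingredients come from earlier work. The upper bound adapts the space partition of Overmars and Yap [12], and related techniques are applied to maximum-weight boxes in [3]. For maximum-weight boxes with signed weights, a conditional lower bound on the running time with exponent $d$ is proved in [2]. A connection between enclosing a prescribed number of points and $(\min,+)$-convolution appears in [4].

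Our lower bounds use the covering method of Yannakakis [14], with inequalities modeled on the unique disjointness inequalities of [8]. Lemma 2 combines sunflowers [7] with the brambles of Seymour and Thomas [13]; see [1] for other links between treewidth and extension complexity. Lemma 3 uses Bohr sets, a standard tool in additive combinatorics. The induction in Lemma 4 is that of Kaibel and Weltge [9].

Section 2 recalls the polytope and the covering method. Sections 3 and 4 contain the upper and lower bounds in fixed dimension, Section 5 treats a single coordinate, and Section 6 lists the remaining gaps. We write $[m]=\{1,\dots,m\}$ and $[m]_0=\{0,\dots,m\}$, and $\mathbf 1[\cdot]$ denotes the indicator of a statement.

## 2 Extended formulations and separation

Let $\min_t$ and $\max_t$ be the extreme values of the coordinate $t$ over $\mathcal X$. The binary variable $z_{ic}$ assigns $x^i$ to the cluster $c$, and the real variables $l_{tc}$ and $r_{tc}$ are the *sides* of this cluster. A *solution* is a vector $(z,l,r)$ with $z$ binary such that, for all $i\in[n]$, $c\in[p]$, and $t\in[d]$,

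$$\sum_{c'=1}^p z_{ic'}\le1,\qquad \min\nolimits_t\le l_{tc}\le r_{tc}\le\max\nolimits_t,\qquad z_{ic}=1\ \Rightarrow\ l_{tc}\le x^i_t\le r_{tc},\tag{1}$$

and

$$\sum_{c=1}^p\sum_{i=1}^n z_{ic}\ge n-q.\tag{2}$$

**Definition 1** ([10]) *The polytope $\mathcal P(\mathcal X,p,q)$ is the convex hull of all solutions.*

We shall construct faces by successively *tightening* inequalities. This means taking a linear inequality satisfied by all solutions in the current face and imposing it as an equation. Every face is the convex hull of the solutions it contains.

Lower bounds on extension complexity carry over to separation. Suppose a feasible linear program has $m$ inequalities, its objective function depends affinely on a point $w$, and its maximum is nonpositive exactly when $w\in P$. As in [10], the constraints do not depend on $w$. By duality, $w\in P$ if and only if some dual solution has nonpositive value. This is a linear system in $w$ and the dual variables with $m+1$ inequalities, so $m\ge\mathrm{xc}(P)-1$.

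All our lower bounds start from the following standard fact.

**Lemma 1** ([14]) *Let $F$ be a face of a polytope $P$, let $W\subseteq F$ be finite, and let $m=\mathrm{xc}(P)$. There are sets $S_0,\dots,S_m\subseteq W$ with the following property. If an affine function $\varphi$ is nonnegative on $F$ and positive at $w\in W$, then there is $j$ such that $w\in S_j$ and $\varphi>0$ on $S_j$.*

*Proof.* Adding an equation to an extended formulation of $P$ gives one of $F$. Fix a lifting of each point of $W$. Let $S_0=W$, and let $S_j$ consist of the points whose lifting has positive slack in the $j$-th inequality. By Farkas' lemma, $\varphi$ is a nonnegative combination of the constant $1$ and the $m$ slacks. Any term of this combination that is positive at $w$ provides the index $j$. □

## 3 An upper bound in fixed dimension

There are up to $n^{2pd}$ ways of placing the sides at coordinates of the points. The next result halves this exponent, apart from an additive term.

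**Theorem 1** *For fixed $p\ge1$ and $d\ge2$, every instance satisfies $\mathrm{xc}(\mathcal P(\mathcal X,p,q))=O(n^{pd+1})$.*

*Proof.* We construct an acyclic network whose arcs set the values of the variables. Every source-sink path will give a solution, and every vertex of the polytope will be given by a path. The unit flows then form an extended formulation with one inequality per arc.

It suffices to handle the solutions with no empty cluster. Indeed, there is a constant number of ways of choosing the empty clusters and extreme values for their sides, and the corresponding networks can be placed in parallel.

Number the $h=2pd$ sides from $1$ to $h$. For each side $f$, sort the points by the corresponding coordinate, increasingly for an $l$-variable and decreasingly for an $r$-variable, breaking ties arbitrarily. Let $\rho_f(i)$ be the rank of $x^i$. A vector $a\in[n]^h$ places each side $f$ at the point of rank $a_f$, and we say that $f$ *admits* $i$ if $a_f\le\rho_f(i)$. We allow $x^i$ to be assigned to a cluster when all sides of this cluster admit $i$. If no cluster is empty and (2) holds, we obtain a solution. Every vertex with no empty cluster arises in this way, since for fixed $z$ each side ranges between a global extreme and the extreme point of its cluster.

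Let $\sigma$ be the power of two with $\sqrt n\le\sigma<2\sqrt n$. For $s=\sigma,2\sigma,4\sigma,\dots,\sigma^2$, split $[n]$ into consecutive blocks of length $s$, the last one possibly shorter. An *$s$-cell* is a product $C=I_1\times\dots\times I_h$ of such blocks. Define

$$U(C)=\{i:\rho_f(i)\in I_f\text{ for some }f\},$$

so $|U(C)|\le hs$. If $\rho_f(i)\notin I_f$, then whether $f$ admits $i$ does not depend on $a\in C$.

We subdivide each $\sigma$-cell $C$ into *pieces*. For $i\in U(C)$, let $f(i)$ be the first side $f$ with $\rho_f(i)\in I_f$. For every later side $f$ with $\rho_f(i)\in I_f$, cut $I_f$ immediately after $\rho_f(i)$. The pieces are the products of the resulting intervals. Within a piece, only the side $f(i)$ can change its decision on $i$.

For fixed $I_1,\dots,I_{f-1}$, there are at most $\sigma$ choices of $I_f$, and together they receive at most $(f-1)\sigma$ cuts. Hence there are at most $h!\,\sigma^h$ pieces in total.

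Along a path we record the number of points assigned so far and the set of clusters used. The path first selects a piece of a $\sigma$-cell $C$. For $f=1,\dots,h$, it scans $I_f$ in increasing order and chooses $a_f$ in the interval of the piece, using one bit to record whether this choice has been made. A point $i\in U(C)$ is assigned or discarded when the scan of $f(i)$ has just passed its rank. At that moment the bit and the piece determine which sides admit it. This takes $O(\sigma^2)$ arcs per piece.

The paths from all pieces of $C$ now merge, keeping only $C$ and the record. From an $s$-cell $C$, the path moves to the $2s$-cell $C'$ containing it, and on the way it assigns or discards the points of $U(C')\setminus U(C)$. The cell $C$ determines which sides admit these points, so this takes $O(s^2)$ arcs per $s$-cell. At the unique $\sigma^2$-cell all points have been processed. We join to the sink the records that satisfy (2) and use all clusters.

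Since $h\ge4$, the number of arcs is

$$O\Big(\sigma^{h+2}+\sum_s(\sigma^2/s)^hs^2\Big)=O(\sigma^{h+2})=O(n^{pd+1}).\qquad\square$$

## 4 Lower bounds in fixed dimension

We look for faces on which many sides move almost freely and arbitrary functions of two sides are affine. The following lemma shows that such faces have no small formulation.

**Lemma 2** *Let $H$ be a graph on a set $V$ of $h$ vertices. Let $\mathcal B$ be a nonempty family of singletons and edges of $H$ such that any two disjoint members are joined by an edge. Let $N\ge2$, and suppose each solution in a face $F$ of $\mathcal P(\mathcal X,p,q)$ is associated with a vector $A\in[N]_0^V$ in such a way that*

- *(a) the functions $\mathbf 1[A_f\ge u]$ for $f\in V$, and $\mathbf 1[A_f\ge u]\,\mathbf 1[A_{f'}\ge v]$ for edges $ff'$, agree with affine functions on these solutions, for all $u,v\in[N]$, and*
- *(b) there is a set $\mathcal C$ of vectors, each associated with some solution in $F$, such that $\{f:A_f\ne A'_f\}$ contains a member of $\mathcal B$ for all distinct $A,A'\in\mathcal C$.*

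*Then $\mathrm{xc}(\mathcal P(\mathcal X,p,q))=\Omega(|\mathcal C|/\log^hN)$, with a constant depending only on $h$.*

*Proof.* Choose one solution for each vector in $\mathcal C$, and regard the sets $S_0,\dots,S_m$ given by Lemma 1 as subsets of $\mathcal C$.

Give each pair $(f,u)\in V\times[N]_0$ an independent uniform label from $\mathcal B\cup\{0\}$. A vector $A$ then gives each $f\in V$ the label of $(f,A_f)$. Each labeling of $V$ occurs with probability $\gamma=(|\mathcal B|+1)^{-h}$. We say that $B\in\mathcal B$ is *present* if all its vertices have the label $B$. An edge is a *conflict* if its endpoints have different nonzero labels. Define

$$\varphi(A)=1-\#\{\text{present members}\}+\#\{\text{conflicts}\}.$$

Each indicator in this expression depends on one vertex or one edge. The functions in (a) and the constants span all such functions, so $\varphi$ agrees with an affine function on the solutions in $F$.

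Two present members are disjoint, and hence are joined by a conflict. If $j$ members are present, then $\varphi\ge1-j+\binom j2\ge0$. Therefore $\varphi$ is nonnegative on $F$. Call $A$ *blank* if all its labels are $0$, in which case $\varphi(A)=1$. If the labels of $A$ are $B$ on a member $B$ and $0$ elsewhere, then $\varphi(A)=0$.

Let $T=\lceil h\ln(N+1)/\gamma\rceil$. A *sunflower* is a set of $T$ vectors that agree on some $K\subseteq V$ and have pairwise distinct entries at every vertex outside $K$. By the Erdős–Rado lemma [7], applied to the sets $\{(f,A_f):f\in V\}$, every set of more than $h!\,T^h$ vectors contains a sunflower. Independently of the labels, partition each $S_j$ into sunflowers and a remainder of at most $h!\,T^h$ vectors.

Consider one of these sunflowers. By (b), $V\setminus K$ contains some $B\in\mathcal B$. The sunflower can contain a blank vector only if the common labels on $K$ are $0$. Conditioned on this event, each of its vectors has the labels $B$ on $B$ and $0$ elsewhere with probability at least $\gamma$, independently of the others. So the probability that the sunflower contains a blank vector and no zero of $\varphi$ is at most $(1-\gamma)^T\le(N+1)^{-h}$. Since $|S_j|\le(N+1)^h$, we obtain

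$$\mathbb E\big[\mathbf 1[\varphi>0\text{ on }S_j]\cdot\#\{\text{blank vectors in }S_j\}\big]\le h!\,T^h+1.$$

By Lemma 1, every blank vector of $\mathcal C$ is counted for some $j$. Hence $\gamma|\mathcal C|\le(m+1)(h!\,T^h+1)$. □

For one cluster, the obstacle to condition (a) is that a solution may discard points lying inside its box. We overcome it with an instance in which the number of points in a box is given by a $2\times2$ determinant. One linear inequality then forces the box to contain exactly $n-q$ points, while fixing only three linear forms in its $2d$ sides.

**Theorem 2** *For every fixed $d\ge2$ and every $N\ge2$, there are a set $\mathcal X\subseteq\mathbb R^d$ of $n=\Theta(N^2)$ points and an integer $q$ such that*

$$\mathrm{xc}(\mathcal P(\mathcal X,1,q))=\Omega\big(n^{d-3/2}/\log^{2d}n\big).$$

*Proof.* Let $e_1,\dots,e_d$ be the unit vectors. The set $\mathcal X$ consists of

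- the origin,
- the *axis points* $\pm ue_t$, for $t\in[d]$ and $u\in[N]$, and
- $(t-s)^2$ copies of each point $y=\pm ue_s\pm ve_t$, for $s<t$ and $u,v\in[N]$.

The copies of $y$ are points $(1-\varepsilon)y$ with distinct values $\varepsilon\in[0,1/N)$. All points are distinct, and $n=\Theta(N^2)$. A box that contains the origin and has integer sides contains a copy of $y$ if and only if it contains $y$.

Let $V=\{t^+,t^-:t\in[d]\}$. With $A\in[N]_0^V$ we associate the box $\prod_t[-A_{t^-},A_{t^+}]$, its widths $w_t=A_{t^-}+A_{t^+}$, and the positive semidefinite matrix

$$M(A)=\begin{pmatrix}0&0\\0&1\end{pmatrix}+\sum_{t=1}^dw_t\begin{pmatrix}1&t\\t&t^2\end{pmatrix}.$$

The number of points of $\mathcal X$ in this box is

$$1+\sum_tw_t+\sum_{s<t}(t-s)^2w_sw_t=1+\det M(A).\tag{3}$$

As $A$ ranges over $[N]^V$, the matrix $M(A)$ is positive definite and takes at most $(2dN)(2d^2N)(2d^3N)$ values. So there is a positive definite matrix $M^*$ such that the set $\mathcal C=\{A\in[N]_0^V:M(A)=M^*\}$ satisfies

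$$|\mathcal C|\ge N^{2d-3}/(8d^6).$$

We take $q=n-1-\det M^*$, and omit the cluster index from the variables.

**Claim 1: There is a face $F$ whose solutions are exactly the boxes of $\mathcal C$, each with all its points assigned to the cluster.** First restrict to the face on which the origin is assigned. On this face, $r_t$ is at least the number of assigned axis points $ue_t$, and $-l_t$ is at least the number of assigned axis points $-ue_t$. Tighten these $2d$ inequalities. The box of each remaining solution is then given by some $A\in[N]_0^V$.

By (2) and (3), we have $\det M(A)\ge\det M^*$. The symmetric matrix $Q=(M^*)^{-1/2}M(A)(M^*)^{-1/2}$ thus has two nonnegative eigenvalues with product at least $1$. Consequently,

$$\operatorname{tr}\big((M^*)^{-1}M(A)\big)=\operatorname{tr}Q\ge2,\tag{4}$$

with equality if and only if $M(A)=M^*$. Since $w_t=r_t-l_t$, the inequality (4) is linear in $(l,r)$, and we tighten it. Now $A\in\mathcal C$, so the box contains exactly $n-q$ points, and (2) forces all of them to be assigned. Conversely, every box of $\mathcal C$ with all its points assigned satisfies the imposed equations. ◊

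Let $H$ be the graph on $V$ joining any two sides from different coordinates. On $F$, the function $\mathbf 1[A_f\ge u]$ is the $z$-variable of an axis point. For an edge $ff'$, the function $\mathbf 1[A_f\ge u]\,\mathbf 1[A_{f'}\ge v]$ is the $z$-variable of a copy. This gives condition (a) of Lemma 2.

Let $\mathcal B$ consist of the singletons $\{t^+\}$ and the edges $\{s^-,t^-\}$. Any two disjoint members are joined by an edge, and every subset of $V$ with at least two elements contains a member. The upper left entry of $M(A)$ is $\sum_fA_f$, so distinct vectors of $\mathcal C$ differ in at least two entries. This gives condition (b), and Lemma 2 yields the bound $\Omega(N^{2d-3}/\log^{2d}N)$. □

With several clusters, a similar growth occurs without any help from constraint (2).

**Theorem 3** *Fix $p\ge4$ and $d\ge3$, and let $m=\lfloor(p-1)/3\rfloor\lfloor d/3\rfloor$. For every $N\ge2$ there is a set $\mathcal X\subseteq\mathbb R^d$ of $n=\Theta(N^2)$ points such that $\mathrm{xc}(\mathcal P(\mathcal X,p,q))=\Omega(n^{m/2}/\log^{2m}n)$ for every $q$.*

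*Proof.* Choose disjoint sets $K_1,K_2,K_3\subseteq[p-1]$ of size $\lfloor(p-1)/3\rfloor$ and disjoint sets $T_1,T_2,T_3\subseteq[d]$ of size $\lfloor d/3\rfloor$. For $j\in[3]$, denote the variables $r_{tc}$ with $t\in T_j$ and $c\in K_j$ by $R_{j1},\dots,R_{jm}$. A *literal of type $j$* is a statement $R_{ji}\ge u$ with $u\in[N]$. A *clause* is a literal, or a disjunction of two literals of different types.

The set $\mathcal X$ contains the origin, the point $(N,\dots,N)$, and one point for each clause. For each literal $r_{tc}\ge u$ of the clause, this point has the value $u$ in the coordinate $t$. In one coordinate from a set $T_j$ whose type does not occur in the clause, it has a value in $(0,1)$ used by no other clause. Its remaining coordinates are zero.

Consider the face on which all $l$-variables equal $0$, all $r$-variables other than the $R_{ji}$ equal $N$, and no point is an outlier. Further require the point of each clause to be assigned either to the cluster $p$ or to the cluster of one of its literals. On this face, the point lies in the box of the cluster of a literal if and only if this literal is true. Let $w(\kappa)$ be the variable assigning the point of the clause $\kappa$ to the cluster $p$. Then

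$$w(\kappa)\ge\mathbf 1[\kappa\text{ is false}].\tag{5}$$

We restrict the face in three steps.

1. Tighten $R_{ji}\ge\sum_{u=1}^N(1-w(R_{ji}\ge u))$ for all $j$ and $i$. Then $R_{ji}$ is an integer, and (5) is an equality for every clause with one literal.
2. Set $w(R_{1i}\ge u\vee R_{2i}\ge N+1-u)=0$ for all $i$ and $u$. By (5) this implies $R_{1i}+R_{2i}\ge N$, which we tighten. Now exactly one of these two literals is true.
3. For all $i,i',u,v$, inequality (5) now implies
$$w(R_{1i}\ge u\vee R_{3i'}\ge v)+w(R_{2i}\ge N+1-u\vee R_{3i'}\ge v)\ge w(R_{3i'}\ge v).$$
Tightening it makes (5) an equality for both clauses on the left.

On the resulting face,

$$w(R_{1i}\ge u\vee R_{3i'}\ge v)=\mathbf 1[R_{1i}<u]\,\mathbf 1[R_{3i'}<v].$$

So condition (a) of Lemma 2 holds for the complete bipartite graph between the variables $R_{1i}$ and the variables $R_{3i'}$. Moreover, these $2m$ variables take all values in $[N]_0^{2m}$. To see this, set $R_{2i}=N-R_{1i}$, assign the point of each true clause to the cluster of a true literal, and assign all other points to the cluster $p$.

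Take $\mathcal B=\{\{R_{1i},R_{3i}\}:i\in[m]\}$, and let $\mathcal C$ consist of the $(N+1)^m$ vectors with $R_{1i}=R_{3i}$ for all $i$. Condition (b) holds, and Lemma 2 gives the result. □

**Corollary 1** *For fixed $p\ge1$ and $d\ge3$, the largest value of $\mathrm{xc}(\mathcal P(\mathcal X,p,q))$ over all instances with at most $n$ points is at least $n^{pd/60-o(1)}$ and at most $O(n^{pd+1})$.*

*Proof.* For $p\ge4$, Theorem 3 applies with $m\ge(p/6)(d/5)$. For $p\le3$, the face on which only the first cluster is used projects onto $\mathcal P(\mathcal X,1,q)$, and Theorem 2 applies with $d-3/2\ge pd/6$. The upper bound is Theorem 1. □

## 5 Inequalities on a single coordinate

The cuts in [10] involve a single coordinate, so their most direct generalization leads to the case $d=1$. Here we determine the dependence on $n$ and $q$ for each individual instance.

**Theorem 4** *Let $\mathcal X\subseteq\mathbb R$ consist of $n$ distinct points. The following bounds hold with absolute constants.*

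- *(a) $\mathrm{xc}(\mathcal P(\mathcal X,p,q))=O(3^pp\,n(q+1))$ and $\mathrm{xc}(\mathcal P(\mathcal X,p,n))=O(3^pp\,n)$.*
- *(b) If $p\ge2$, $n\ge8p^2$, and $q\le n/2$, then $\mathrm{xc}(\mathcal P(\mathcal X,p,q))=\Omega((3/2)^pp^{-2}n(q+1))$.*

We need two lemmas. The first provides the factor $n(q+1)$, and the second multiplies it by an exponential. A function on $E\subseteq\mathbb Z^2$ is *separable* if it has the form $f_1(a)+f_2(b)+f_3(a+b)$.

**Lemma 3** *For every finite $E\subseteq\mathbb Z^2$ there is a random pair $(\psi,G)$, where $\psi:E\to\{0,1,2\}$ is separable and $G\subseteq\psi^{-1}(1)$, such that $\mathbb E|G|=12^{-8}|E|$ and*

$$\mathbb E\big[\mathbf 1[\psi>0\text{ on }S]\cdot|S\cap G|\big]\le1\qquad\text{for every }S\subseteq E.$$

*Proof.* Let $\|\cdot\|$ be the distance to zero in $(\mathbb R/\mathbb Z)^2$ in the maximum norm, and let $\delta=1/24$. For $j=1,2$, choose $\theta_j,\alpha_j,\beta_j$ independently and uniformly in this torus. Put $u_j(a)=\|a\theta_j+\alpha_j\|$ and $v_j(b)=\|b\theta_j+\beta_j\|$, and define

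$$U=\{a\in\mathbb Z:u_1(a)>3\delta,\ u_2(a)\le\delta\},\qquad V=\{b\in\mathbb Z:v_1(b)\le\delta,\ v_2(b)>3\delta\},$$

$$\psi(a,b)=1-\mathbf 1[a\in U]-\mathbf 1[b\in V]+\mathbf 1[a+b\in U+V].$$

This function is separable and takes values in $\{0,1,2\}$. Let $E_j=\{(a,b)\in E:u_j(a)\le\delta,\ v_j(b)\le\delta\}$ and $G=E_1\cap E_2$. Each pair of $E$ belongs to $G$ with probability $(2\delta)^8=12^{-8}$.

Let $(a,b)\in E_2$, so that $b\notin V$. If $a+b=a'+b'$ with $a'\in U$, then $v_2(b')\le v_2(b)+u_2(a)+u_2(a')\le3\delta$, and so $b'\notin V$. Thus $a+b\notin U+V$. Together with the symmetric argument, this shows that

$$\psi(a,b)=\mathbf 1[u_1(a)\le1/8]\ \text{ on }E_2,\qquad\psi(a,b)=\mathbf 1[v_2(b)\le1/8]\ \text{ on }E_1.\tag{6}$$

In particular, $\psi=1$ on $G$.

Fix $S\subseteq E$. Let $A$ be the set of first entries of $S\cap E_2$, and let $B$ be the set of second entries of $S\cap E_1$. Then $|S\cap G|\le|A||B|\le(|A|^2+|B|^2)/2$.

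Condition on $(\theta_2,\alpha_2,\beta_2)$, which determines $A$, and suppose $A\ne\emptyset$. If $\psi>0$ on $S$, then (6) implies that, for each of the two components $(\theta,\alpha)$ of $(\theta_1,\alpha_1)$,

$$\sum_{a\in A}\cos\big(2\pi(a\theta+\alpha)\big)\ge|A|/\sqrt2.$$

The summands are orthogonal, so the sum has second moment $|A|/2$. By Markov's inequality this event has probability at most $1/|A|$. The two components are independent, hence $\mathbb E[\mathbf 1[\psi>0\text{ on }S]\,|A|^2]\le1$. The same holds for $B$, and the lemma follows. □

Fix such a random pair and an integer $g\ge0$. For $D\subseteq[g]$, define a function on $E\times2^{[g]}$ by

$$\Phi_D(e,\sigma)=(k-1)(k-\psi(e)),\qquad\text{where }k=|\sigma\cap D|.$$

It is nonnegative because $0\le\psi\le2$, and it vanishes when $k=1$. For $S\subseteq E\times2^{[g]}$, let $N_D(S)$ be the number of $(e,\sigma)\in S$ with $e\in G$ and $\sigma\cap D=\emptyset$. Note that $\Phi_D=1$ at these elements. Let $N_D^+(S)=\mathbf 1[\Phi_D>0\text{ on }S]\,N_D(S)$.

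**Lemma 4** *Every $S\subseteq E\times2^{[g]}$ satisfies $\sum_{D\subseteq[g]}\mathbb E\,N_D^+(S)\le2^g$.*

*Proof.* The case $g=0$ is Lemma 3. For $g\ge1$, let $S'$ consist of the elements of $S$ with $g\notin\sigma$. Let $S''$ consist of the other elements, with $g$ deleted from $\sigma$. By induction, it suffices to prove for every $D\subseteq[g-1]$ that

$$N_D^+(S)+N_{D\cup\{g\}}^+(S)\le N_D^+(S'\cup S'')+N_D^+(S').\tag{7}$$

Observe that $\Phi_D>0$ on $S$ if and only if $\Phi_D>0$ on $S'\cup S''$, and that $N_D(S)=N_D(S')+N_D(S'')$. This proves (7) when the second term on the left is zero.

Otherwise $\Phi_{D\cup\{g\}}>0$ on $S$. Then $N_D(S'')=0$, since an element counted there would come from an element of $S$ with $|\sigma\cap(D\cup\{g\})|=1$. In this case the two terms on the left of (7) equal the two terms on the right, respectively. □

*Proof of Theorem 4.* We omit the coordinate index. For (a), we use a network that scans the points from left to right. A node records whether each cluster is waiting, open, or closed, and how many points have been discarded. At the point $x^i$, a path first opens clusters one at a time, setting $l_c=x^i$. It then assigns $x^i$ to an open cluster or discards it. Finally, it closes clusters one at a time, setting $r_c=x^i$. A path must close all clusters and discard at most $q$ points.

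The paths give exactly the solutions with all sides in $\mathcal X$, and these include all vertices. There are $O(3^pp\,n(q+1))$ arcs, and for $q=n$ the counter can be omitted.

For (b), let $g=\max\{p-3,0\}$, $\nu=\lfloor n/(4p)\rfloor\ge4$, and $q'=\min\{q,\lfloor\nu/4\rfloor\}$. From left to right, give the points the following roles:

- a *start point* for each $c\in[g]$;
- a *pair point* for each two-element subset of $[g]$;
- $\nu$ *markers* $\xi_1<\dots<\xi_\nu$, with a *probe* $(c,u)$ between $\xi_u$ and $\xi_{u+1}$ for each $c\in[g]$ and $u\in[\nu-1]$;
- an *end point* for each $c\in[g]$.

This uses $(g+1)\nu+g(g+1)/2\le n/2$ points, and we call the remaining ones *spare*. We construct a face $F$ in three steps.

*Step 1.* Fix $q-q'$ spare points as outliers, and assign the other spare points to the cluster $2$. Require all start points, pair points, probes, and end points to be assigned, and tighten (2). Then exactly $q'$ markers are outliers. Allow markers only in the clusters $1$ and $2$. With $s=q'+1$, assign $\xi_s$ to the cluster $1$ and $\xi_\nu$ to the cluster $2$. Writing $z_{uj}$ for the variables of $\xi_u$, tighten the telescoping inequalities

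$$r_1\ge\xi_s+\sum_{u>s}(\xi_u-\xi_{u-1})z_{u1},\qquad l_1\le\xi_s-\sum_{u<s}(\xi_{u+1}-\xi_u)z_{u1},$$

$$l_2\le\xi_\nu-\sum_{u<\nu}(\xi_{u+1}-\xi_u)z_{u2}.$$

Each of the two clusters now has consecutive markers, and $l_1,r_1,l_2$ coincide with the corresponding extreme markers. The cluster $1$ has the markers with indices $s-a,\dots,b$, and the cluster $2$ has those with indices $a+b+1,\dots,\nu$, where $(a,b)$ belongs to

$$E=\{(a,b)\in\mathbb Z^2:0\le a\le q',\ b\ge s,\ a+b\le\nu-1\}.$$

Since $\nu\ge n/(8p)$ and $q'+1\ge\min\{q+1,\nu/4\}\ge(q+1)/(32p)$, we have

$$|E|\ge(q'+1)(\nu-2q'-1)\ge\frac{(q'+1)\nu}{4}\ge\frac{n(q+1)}{1024p^2}.\tag{8}$$

*Step 2.* For $c\in[g]$, let $y_c$ and $y'_c$ be its start and end points. Assign $y_c$ to the cluster $c+3$, and let $1-\tau_c$ be the variable assigning $y'_c$ to this cluster. Tighten $r_{c+3}\ge y_c+(y'_c-y_c)(1-\tau_c)$. If $\tau_c=1$, then the cluster $c+3$ contains no pair point and no probe.

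Allow the pair point of $\{c,c'\}$ only in the clusters $3$, $c+3$, and $c'+3$. The variable $w_{cc'}$ assigning it to the cluster $3$ then satisfies $w_{cc'}\ge\tau_c\tau_{c'}$.

*Step 3.* For every probe, tighten $z_{(c,u),c+3}\le1-\tau_c$. For $j=1,2$, let $\chi_j(u)$ indicate that both $\xi_u$ and $\xi_{u+1}$ belong to the cluster $j$. We now have $z_{(c,u),j}\le\tau_c\chi_j(u)$, and $\sum_{u,j}\chi_j(u)=\nu-q'-2$. So for each $c\in[g]$ the linear inequality

$$\sum_{u=1}^{\nu-1}\big(z_{(c,u),1}+z_{(c,u),2}\big)\le(\nu-q'-2)\tau_c$$

holds. Tightening it gives $z_{(c,u),j}=\tau_c\chi_j(u)$ for all $u$ and $j$.

**Claim 1: If $\psi$ is separable, then $\psi(a,b)$ and $\tau_c\psi(a,b)$ agree with affine functions on the solutions in $F$.** We have $\chi_1(u)=\mathbf 1[a\ge s-u]$ for $u<s$, $\chi_1(u)=\mathbf 1[b>u]$ for $u\ge s$, and $\chi_2(u)=\mathbf 1[a+b<u]$. Hence $\psi$ is a linear combination of $1$ and the functions $\chi_j(u)$. In the three cases, $\chi_j(u)$ equals $z_{u1}$, $z_{u+1,1}$, and $z_{u2}$, respectively. By Step 3, $\tau_c\chi_j(u)$ is also a $z$-variable. ◊

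**Claim 2: For every $((a,b),\sigma)\in E\times2^{[g]}$, the face $F$ contains a solution with these values of $a$ and $b$, with $\tau_c=\mathbf 1[c\in\sigma]$, and with $w_{cc'}=\tau_c\tau_{c'}$.** Assign the markers and spare points as in Step 1. For $c\notin\sigma$, the cluster $c+3$ has the interval $[y_c,y'_c]$ and takes $y_c$, $y'_c$, and all probes $(c,u)$. For $c\in\sigma$, it consists of $y_c$ alone, and the probe $(c,u)$ goes to the cluster $j$ whenever $\chi_j(u)=1$. The point of a pair containing some $c\notin\sigma$ goes to one such cluster $c+3$. The remaining pair points, probes, and end points go to the cluster $3$. Sides not yet specified take their outermost values. ◊

Identify $E\times2^{[g]}$ with these solutions, and let $S_0,\dots,S_m$ be given by Lemma 1. For $(\psi,G)$ as in Lemma 3 and $D\subseteq[g]$, Claim 1 shows that

$$\psi-\sum_{c\in D}\tau_c\psi+2\sum_{\{c,c'\}\subseteq D}w_{cc'}$$

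agrees with an affine function on the solutions in $F$. It is at least $\Phi_D\ge0$ on all of them, and equals $\Phi_D$ on those of Claim 2. Lemma 1 therefore gives $N_D(E\times2^{[g]})\le\sum_jN_D^+(S_j)$.

Sum over $D$ and take expectations. There are $3^g$ disjoint pairs $(\sigma,D)$, so Lemma 4 yields

$$3^g\,12^{-8}|E|\le(m+1)2^g.$$

Together with (8) and $g\ge p-3$, this proves (b). □

In any dimension, the valid inequalities involving $k$ clusters and one coordinate describe the projection of $\mathcal P(\mathcal X,p,q)$ onto the corresponding variables. Theorem 4 applies to this projection.

**Corollary 2** *Suppose the points have distinct values in the coordinate $t$. Let $P_k$ be the projection of $\mathcal P(\mathcal X,p,q)$ onto the variables $z_{ic},l_{tc},r_{tc}$ with $c\le k$, where $2\le k\le p$ and $n\ge8k^2$. Let $L=n$ if $k<p$. If $k=p$, assume $q\le n/2$ and let $L=n(q+1)$. Then $\mathrm{xc}(P_k)$ is $\Omega((3/2)^kk^{-2}L)$ and $O(3^kkL)$.*

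*Proof.* Let $X_t=\{x_t:x\in\mathcal X\}$. The sides in the other coordinates can always take their outermost values, so $P_p=\mathcal P(X_t,p,q)$. If $k<p$, then the cluster $p$ can absorb all remaining points, so $P_k=\mathcal P(X_t,k,n)$. The latter polytope has $\mathcal P(X_t,k,0)$ as a face. In both cases Theorem 4 gives the bounds. □

Thus the inequalities on one coordinate and any fixed number $k<p$ of clusters admit a formulation of linear size. The additional factor $q+1$ appears exactly when the last cluster is included.

## 6 Concluding remarks

Exact separation by small linear programs extends from one cluster to any fixed number of clusters, as long as a single coordinate is involved. When all coordinates are involved, the required exponent grows linearly with the dimension, already for one cluster with a bound on the outliers.

Some gaps remain. For $p=1$ and $d\ge2$, we have only located the worst-case exponent between $d-3/2$ and $d+1$. For general $p$, the constant in the exponent $\Theta(pd)$ is undetermined, and Corollary 1 does not cover the plane. On the line, the base of the exponential lies between $3/2$ and $3$, and Theorem 4(b) does not cover $p=1$.

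Our arguments use that the formulation is exact. It would be useful to know how small a formulation can be if it only has to approximate the polytope, or only has to give a good bound on the sum of the side lengths.
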